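# The Inductive Inference of Finite Interleaving with Repeated Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact identification of finite interleaving expressions with synchronization when actions may be repeated, both within and between terms. Ross gave an $O(nk^2)$ inference algorithm for $n$ positive examples of length $k$, but its treatment of repeated actions is incorrect. We obtain the bound $O(nk^2)$ for the whole language, with no restriction on the alphabet, the number of terms, or the repetitions. Every expression has a set of at most $4k$ traces such that our algorithm identifies it from any positive sample containing that set. The same method identifies the target in polynomial time from one arbitrary trace and $O(k^5)$ membership queries, although the membership problem is NP-complete. In contrast, any learner that relies on arbitrary counterexamples needs exponentially many of them, even if only one action is repeated. As a corollary, a shuffle of any number of words can be recovered in polynomial time from a nondeterministic automaton that accepts it. This was known for two words.

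**Key words:** inductive inference, exact identification, characteristic set, membership query, interleaving, shuffle factorization, synchronization.

## 1 Introduction

An observer of a concurrent system sees a stream of actions, but not the process responsible for each one. Inferring the processes from such streams is a problem of inductive inference. If every action occurs once, it is enough to record which pairs of actions always appear in the same order. If actions are repeated, a stream can have exponentially many explanations. Even deciding whether a given word is an interleaving of several given words is then NP-complete [12, 19].

This paper concerns the language $\mathcal I$ of finite interleaving with synchronization studied by Ross [16]. His main result is an identification algorithm that processes $n$ positive examples of length $k$ in time $O(nk^2)$, and uses $O(k^2)$ counterexamples when run interactively. The language permits repeated actions, and his algorithm deals with them by numbering their occurrences. This device fails already for $ab\parallel cb$ (section 3.1). Later work showed that the set of all interleavings of some words determines those words, apart from powers of a single letter [4]. It also gave polynomial algorithms that recover two words from an automaton for their interleavings [6, 8].

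Our main result is that the whole of $\mathcal I$ can be identified efficiently, in two settings.

* **Positive examples** (theorem 17). An $O(nk^2)$ algorithm identifies each target from every sample that contains a certain set of at most $4k$ of its traces.
* **One example and queries** (theorem 20). Any single trace and $O(k^5)$ membership queries suffice, in polynomial time. No equivalence queries are used.

Arbitrary counterexamples cannot take the place of the chosen examples or the queries: $\Omega(2^{2k/3}/\sqrt k)$ of them may be needed, whatever the running time of the learner (theorem 19).

Section 2 defines the language and shows that certain extremal traces reveal information about the individual terms. Section 3 gives the algorithm for positive examples, and section 4 treats interactive learning. Section 5 discusses open questions and related work.

## 2 Language definition and properties

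### 2.1 Definition

Actions are letters, and $\Sigma$ is the set of letters that occur in the target. The empty word is $\epsilon$. We write $u\sqsubseteq v$ if $u$ is a subsequence of $v$, not necessarily contiguous. A *factor* is a contiguous subword.

Let $W$ be a finite multiset of words. Equal words in $W$ count as different members. A *colouring* of a word $t$ assigns each position of $t$ to a member of $W$, so that the positions assigned to each member spell that member from left to right. The *shuffle* $\mathcal T(W)$ is the set of words that have a colouring. In particular, $\mathcal T(\emptyset)=\{\epsilon\}$.

As in [16], only expressions that do not deadlock are considered. We take their description in [16, theorem 15] as the definition.

**Definition 1** *An $\mathcal I$ expression with synchronization set $A$ has the form $E=E_1\parallel_A\cdots\parallel_A E_m$, with terms*

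$$E_i=s_{i,0}\,\alpha_1\,s_{i,1}\cdots\alpha_q\,s_{i,q}.$$

*Here $\alpha_1,\dots,\alpha_q\in A$, and the $s_{i,j}$ are possibly empty words over $\Sigma\setminus A$. With $W_j=\{s_{1,j},\dots,s_{m,j}\}$, the set of traces of $E$ is*

$$\mathcal T(E)=\mathcal T(W_0)\,\alpha_1\,\mathcal T(W_1)\cdots\alpha_q\,\mathcal T(W_q).\tag{1}$$

*Two expressions are equivalent if they have the same traces.* □

Any letter, synchronizing or not, may be repeated. All traces of $E$ have the same length $k\ge1$, which we call the *length* of $E$. The positions occupied by $\mathcal T(W_j)$ are the same in every trace, and form *segment* $j$. Every product of the form (1) comes from an expression, because the multisets can be padded with empty words to a common size. We therefore specify an expression by its $\alpha_j$ and $W_j$.

**Definition 2** *A letter is* fixed *in a set of words if it occupies the same positions in all of them. A multiset of words is* normal *if no member is empty or of the form $a^e$ with $a$ a letter and $e\ge2$. An expression $E$ is in* normal form *if $A$ is the set of letters fixed in $\mathcal T(E)$ and every $W_j$ is normal.* □

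Say that $W$ *mixes* $a$ if one member of $W$ contains $a$ and another member contains a letter different from $a$.

**Lemma 3** *(i) If $a$ occurs in $W$ and $W$ does not mix $a$, then $\mathcal T(W)$ is a single word.*

*(ii) If $W$ mixes $a$, then every $t\in\mathcal T(W)$ can be changed, by moving one letter, into a word of $\mathcal T(W)$ in which $a$ occupies a different set of positions.*

**Proof:** (i) Let the member $w$ contain $a$. All other members are powers of $a$. If one of them is nonempty, then $w$ is also a power of $a$. In either case there is only one interleaving.

(ii) Fix a colouring of $t$. Among the pairs consisting of an $a$ and a non-$a$ of different colours, choose a pair at least distance. By symmetry, assume that the $a$ is on the left. Let it have colour 1, and let the other letter $b$ have colour 2.

By minimality, every $a$ between them has colour 2, and every non-$a$ between them has colour 1. These two kinds cannot both occur, since they would form a closer pair. If there is no non-$a$ between the pair, move the chosen $a$ to just after $b$. Otherwise, move $b$ to just before the chosen $a$. The moved letter passes only letters of another colour, so the result is in $\mathcal T(W)$. The positions of $a$ have changed. □

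**Corollary 4** *An equivalent expression in normal form can be computed from any expression in polynomial time.*

**Proof:** By lemma 3, the set $F$ of fixed letters consists of the letters that no $W_j$ mixes, and it contains $A$. If a letter of $F$ occurs in $W_j$, then $\mathcal T(W_j)$ is a single word. Substitute this word in (1), and split it at the letters of $F$. The result is a product of the form (1) with synchronization set $F$. Finally, delete empty members and replace each member $a^e$ by $e$ members $a$. This does not change any shuffle. □

### 2.2 Prime factorization

For $B\subseteq\Sigma$, let $|u|_B$ be the number of positions of $u$ that carry a letter of $B$. We write $a$ for the set $\{a\}$. The factorization below is the decomposition of a chain used in single-machine scheduling [9, 17]. We include the proofs that we need.

**Definition 5** *The* density *of a nonempty word $u$ is $d_B(u)=|u|_B/|u|$. The word $u$ is a* $B$-prime *if every nonempty proper prefix of $u$ has density greater than $d_B(u)$.* □

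Single letters are primes. The density of a concatenation is a weighted average of the densities of its parts. Hence every nonempty proper suffix of a prime has smaller density than the prime.

For $0\le\theta\le1$, put

$$\gamma_{B,\theta}(p)=\bigl(\theta|p|-|p|_B,\ -|p|\bigr).$$

These pairs are added coordinatewise and compared lexicographically. The function $\gamma_{B,\theta}$ is additive under concatenation and under interleaving.

**Lemma 6** *Fix $B$.*

*(i) If $u,v$ are primes and $d_B(u)>d_B(v)$, then $uv$ is a prime.*

*(ii) Every word has a unique factorization into primes of nondecreasing density. The first prime of a nonempty word is its shortest nonempty prefix of minimum density.*

*(iii) In this factorization, the product of the primes of density less than $\theta$ is the unique prefix that maximizes $\gamma_{B,\theta}$.*

**Proof:** (i) Let $\delta=d_B(uv)$, so that $d_B(v)<\delta<d_B(u)$. A nonempty prefix of $u$ has density at least $d_B(u)>\delta$. Any longer proper prefix of $uv$ is obtained by deleting a nonempty suffix of $v$. That suffix has density less than $\delta$, so the prefix has density greater than $\delta$.

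(ii) Start from single letters, and merge adjacent factors by (i) as long as possible. This proves existence. In any such factorization $u_1\cdots u_h$, every nonempty prefix of the word has density at least $d_B(u_1)$, and those shorter than $u_1$ have greater density. This determines $u_1$, and uniqueness follows by induction.

(iii) Let $p$ be the stated product. Suppose $p=p'y$ with $y\ne\epsilon$. Then $y$ is a concatenation of suffixes of primes of density less than $\theta$. Thus $\theta|y|-|y|_B>0$, and $\gamma_{B,\theta}(p')<\gamma_{B,\theta}(p)$.

Now suppose that $py$ is a longer prefix. Then $y$ is a concatenation of prefixes of primes of density at least $\theta$. Thus $\theta|y|-|y|_B\le0$ and $-|y|<0$, so $\gamma_{B,\theta}(py)<\gamma_{B,\theta}(p)$. □

Let $P_B(w)$ be the multiset of primes in the factorization of $w$. For a multiset $W$, let $P_B(W)$ be the multiset sum of the $P_B(w)$ over $w\in W$.

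### 2.3 Trace properties of $\mathcal I$

Let $\mathrm{inv}_B(t)$ count the pairs of positions $i<j$ with $t_i\in B$ and $t_j\notin B$. Exchanging two adjacent nonempty factors, $uv\mapsto vu$, changes $\mathrm{inv}_B$ by

$$|u|\,|v|\,\bigl(d_B(v)-d_B(u)\bigr).\tag{2}$$

The procedure in figure 1 uses such exchanges to lower $\mathrm{inv}_B$. Its only access to $W$ is through membership tests.

> Sort(trace $t\in\mathcal T(W)$, set $B$):
>
> 1. Split $t$ into pieces, each a single letter.
> 2. While some piece $u$ is followed by a piece $v$ with $d_B(u)>d_B(v)$:
>    * If exchanging $u$ and $v$ gives a word of $\mathcal T(W)$, replace $t$ by that word and go to step 1.
>    * Otherwise, merge $u$ and $v$ into one piece.
> 3. Return $t$.

Figure 1: Sorting a trace

**Lemma 7** *For $|t|\le k$, Sort makes $O(k^3)$ membership tests and returns a word $t'\in\mathcal T(W)$ with $P_B(t')=P_B(W)$. In particular, $P_B(t)=P_B(W)$ whenever $t$ minimizes $\mathrm{inv}_B$ over $\mathcal T(W)$.*

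**Proof:** By (2), every accepted exchange lowers the nonnegative integer $\mathrm{inv}_B(t)\le k^2/4$. Each pass from step 1 makes at most $k$ tests, since a failed test reduces the number of pieces. This gives the bound.

During the last pass the word is $t'$ throughout. Fix one colouring of it. We claim that every piece is a prime whose positions all have one colour. This holds for single letters. Suppose that it holds for $u$ and $v$, and that they are merged. If their colours differed, exchanging them would give a word of $\mathcal T(W)$. So their colours agree, and $uv$ is a prime by lemma 6(i). This proves the claim.

The final pieces have nondecreasing densities, so they are the prime factorization of $t'$. The pieces of colour $w$ spell $w$ and also have nondecreasing densities, so they are the prime factorization of $w$. Hence $P_B(t')=P_B(W)$.

If $t$ minimizes $\mathrm{inv}_B$, then no exchange is accepted and $t'=t$. □

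The primes alone do not show which of them belong to the same term. To learn this, we shorten the unknown terms in controlled ways before looking at their primes.

**Definition 8** *The* left cut *$c=(B,\theta)$ deletes from a word $w$ the prefix $p$ formed by its $B$-primes of density less than $\theta$. The remainder is $c(w)$, and the* score *of $w$ is $\gamma_{B,\theta}(p)$. A* right cut *and its score are defined in the same way on the reversed word, and the remainder is reversed back. We write $c(W)$ for the multiset of remainders of the members of $W$.* □

**Lemma 9** *Let $c$ be a left cut, and let $M$ be the sum of the scores of the members of $W$.*

*(i) The greatest score of a word in $\mathcal T(W)$ is $M$.*

*(ii) If $t=p\,c(t)\in\mathcal T(W)$ has score $M$, then*

$$\{v: pv\in\mathcal T(W)\}=\mathcal T(c(W)).$$

*Moreover, every such word $pv$ has score $M$ and satisfies $c(pv)=v$.*

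*The mirror statements hold for right cuts.*

**Proof:** Write $\gamma=\gamma_{B,\theta}$, and $w=p_w\,c(w)$ for $w\in W$. Under a colouring, any prefix $p$ of a trace is an interleaving of prefixes $p'_w$ of the members $w$. By lemma 6(iii),

$$\gamma(p)=\sum_{w\in W}\gamma(p'_w)\le\sum_{w\in W}\gamma(p_w)=M,$$

with equality only if $p'_w=p_w$ for every $w$. Equality is attained by a trace that begins with the concatenation of the $p_w$. The score of a word is the maximum of $\gamma$ over its prefixes, so (i) follows.

In (ii) we have $\gamma(p)=M$. In every colouring of every trace $pv$, the prefix $p$ therefore uses exactly the $p_w$. Hence $v\in\mathcal T(c(W))$. Conversely, $p$ is an interleaving of the $p_w$, so $pv\in\mathcal T(W)$ for every $v\in\mathcal T(c(W))$. In each such word the prefix $p$ attains the upper bound $M$, so it is the prefix that $c$ deletes.

Reversing all words gives the statements for right cuts. □

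**Definition 10** *A* probe *$Q=(c_1,\dots,c_h;a)$ is a sequence of cuts followed by a letter. Put $w_0=w$ and $w_i=c_i(w_{i-1})$. The* value *of $Q$ on $w$ is the multiset $Q(w)=P_a(w_h)$, and $Q(W)$ is the multiset sum of the $Q(w)$ over $w\in W$. The* rank *of $w$ is the sequence*

$$\bigl(\text{score of }w_0\text{ under }c_1,\ \dots,\ \text{score of }w_{h-1}\text{ under }c_h,\ -\mathrm{inv}_a(w_h)\bigr).$$

*A* witness *for $Q$ and $W$ is a word of lexicographically greatest rank in $\mathcal T(W)$.* □

The rank and value of a word can be computed from that word alone. The next theorem says that, as far as $Q$ is concerned, a single witness behaves like the entire unknown multiset.

**Theorem 11** *If $t$ is a witness for $Q$ and $W$, then $Q(t)=Q(W)$.*

**Proof:** We use induction on $h$. For $h=0$, a witness minimizes $\mathrm{inv}_a$, and lemma 7 applies.

For $h>0$, let $Q'=(c_2,\dots,c_h;a)$, and assume by symmetry that $c_1$ is a left cut. The witness $t=p\,c_1(t)$ has the greatest possible first score. By lemma 9, $c_1(t)\in\mathcal T(c_1(W))$. By the same lemma, each $v\in\mathcal T(c_1(W))$ gives a trace $pv$ whose rank is that first score followed by the $Q'$-rank of $v$. Hence $c_1(t)$ is a witness for $Q'$ and $c_1(W)$, and

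$$Q(t)=Q'(c_1(t))=Q'(c_1(W))=Q(W).\qquad\square$$

## 3 Exact identification from positive examples

### 3.1 The problem

We use characteristic sets [7], restricted to positive data. We do not require the output on other samples to be consistent with them. Section 3.3 explains why.

**Definition 12** *A set $C\subseteq\mathcal T(E)$ is a* characteristic set *of $E$ for a learner if, on every sample $S$ with $C\subseteq S\subseteq\mathcal T(E)$, the learner returns an expression equivalent to $E$.* □

The learner is not told which examples belong to $C$. It is also not told the number of terms or the synchronization set.

The method of [16, section 3.2.1] renames the $i$th occurrence of a letter $b$ in each trace as $b_i$, and then records the precedences common to all examples. The difficulty is that $b_i$ need not come from the same term in different traces. For example,

$$\mathcal T(ab\parallel_\emptyset cb)=\{abcb,\ acbb,\ cabb,\ cbab\}.$$

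After renaming, the letters $a,b_1,c$ always precede $b_2$, and each two of them occur in both orders. Given all four traces, that method returns $(a\parallel b\parallel c).b$. This generates $bacb$, which is not a trace of the target, and no further positive example can correct it.

### 3.2 Probing algorithm

Our algorithm finds the terms of a segment one at a time. If $K\subseteq W$ is the multiset already found, then the unknown part $U=W-K$ satisfies

$$Q(U)=Q(W)-Q(K).$$

The algorithm computes $Q(K)$ itself, and obtains $Q(W)$ from the example of greatest rank. It can therefore probe the unknown terms as though the known ones were absent.

> 1. Let $A$ be the set of letters fixed in $S$. Split the examples into segments at the letters of $A$.
> 2. For each segment, let $\ell$ be its length and $S'$ the set of words that the examples contain there. Set $K\leftarrow\emptyset$. While the total length of $K$ is less than $\ell$:
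>    * $\pi\leftarrow$ Skeleton() (figure 3).
>    * Add RunLengths($\pi$) to $K$ (figure 4).
>
>    Whenever these procedures ask for $Q(U)$, choose $t\in S'$ of greatest rank for $Q$, and answer $Q(t)-Q(K)$.
> 3. Return the expression (1) formed from the letters of $A$ and the multisets $K$.

Figure 2: Main loop

All free choices are resolved by a fixed rule. On an insufficient sample the answers may be wrong. If an instruction cannot be carried out, or a segment of length $\ell$ calls for more than $3\ell$ probes, the algorithm stops and returns the first example as a one-term expression.

#### 3.2.1 Skeleton inference

A *run* is a maximal factor consisting of copies of one letter. The *skeleton* $\mathrm{sk}(v)$ is obtained by replacing each run of $v$ by one letter. For example, $\mathrm{sk}(aabbba)=aba$.

In a word of length at most $k$, any density below $1/k$ is zero. Also, a $B$-prime that begins with a letter outside $B$ consists of that letter alone. So the left cut $(B,1/k)$ deletes the longest prefix that has no letter in $B$.

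A *left $a$-skip* is the left cut $(a,1/k)$ followed by the left cut $(\Sigma\setminus\{a\},1/k)$. It deletes everything up to and including the first run of $a$, and deletes the whole word if there is no such run. A *right $a$-skip* is its mirror image.

A word $\pi=a_1\cdots a_r$ has *gaps* $0,\dots,r$, where gap $i$ follows its first $i$ letters. The probe $G_i(\pi)$ performs left skips for $a_1,\dots,a_i$, and then right skips for $a_r,\dots,a_{i+1}$. Its final letter is immaterial, since we use only the set of letters that occur in its value. The *neighbours* of gap $i$ are those of $a_i,a_{i+1}$ that exist.

> Skeleton():
>
> 1. Set $\pi\leftarrow\epsilon$ and $i\leftarrow0$.
> 2. While $i\le|\pi|$, let $D$ be the set of letters that occur in $G_i(\pi)(U)$.
>    * (a) If $D=\emptyset$, increase $i$ by one.
>    * (b) Otherwise, if $D$ has a letter different from the neighbours of gap $i$, insert one such letter into gap $i$.
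>    * (c) Otherwise, insert $a_{i+1}a_i$ into gap $i$.
> 3. Return $\pi$.

Figure 3: Skeleton inference

#### 3.2.2 Run length inference

Several unknown terms may have the skeleton $\pi=a_1\cdots a_r$. We must find run lengths that all belong to the same term. For a nonempty word $v$ with first letter $a$, let $\lambda(v)$ be the density of the first $a$-prime of $v$.

For $r\ge2$ and thresholds $\boldsymbol\theta=(\theta_1,\dots,\theta_{r-2})$, define the probe $R_{\boldsymbol\theta}$ as follows. For $j=1,\dots,r-2$ in turn, it performs the left cut $(a_j,\theta_j)$, called a *threshold cut*, and then a left $a_j$-skip. Its final letter is $a_{r-1}$.

The skips take a term through its skeleton one run at a time. If a threshold cut deletes anything, the term gets ahead of the skips and has too few runs left at the end.

> RunLengths($\pi=a_1\cdots a_r$):
>
> 1. If $r=1$, return $a_1$.
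> 2. Set every $\theta_j\leftarrow0$. Choose a member $z$ of $R_{\boldsymbol\theta}(U)$ of the form $a_{r-1}^{f}a_r^{g}$ with $f,g\ge1$. Set $s\leftarrow z$.
> 3. For $j=r-2$ down to $1$:
>    * (a) For $e=1,2,\dots$, set $\theta_j\leftarrow\lambda(a_j^{e+1}s)$ and probe. Stop at the first $e$ for which $z\notin R_{\boldsymbol\theta}(U)$.
>    * (b) Set $s\leftarrow a_j^{e}s$, and then $\theta_j\leftarrow\lambda(s)$.
> 4. Return $s$.

Figure 4: Run length inference

#### 3.2.3 Example inference

Let $U=W=\{aba,aaba\}$. Three probes of gap 0 build the words $a$, $ba$ and $aba$. Four further probes show that nothing more can be inserted. Run length inference then proceeds as follows.

| $\theta_1$ | after the threshold cut | after the $a$-skip | $R_{\boldsymbol\theta}(U)$ |
|---|---|---|---|
| $0$ | $aba,\ aaba$ | $ba,\ ba$ | $\{ba,ba\}$ |
| $\lambda(aaba)=2/3$ | $a,\ aaba$ | $\epsilon,\ ba$ | $\{ba\}$ |
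| $\lambda(aaaba)=3/4$ | $a,\ a$ | $\epsilon,\ \epsilon$ | $\emptyset$ |

The learner sees only the last column. For instance, $abaaaba$ is a witness for the second row. The threshold cut deletes $ab$ from it, the skip deletes $aaa$, and $ba$ remains.

The procedure returns $aaba$. After this term is subtracted, the next round finds $aba$.

#### 3.2.4 Algorithm analysis

In theorems 13 and 16 and lemma 15, $U$ is a nonempty normal multiset of total length at most $k$, and all probes are answered correctly.

**Theorem 13** Correctness of skeleton inference. *Skeleton returns a nonempty word $\pi$ after at most $2|\pi|+1$ probes. Some member of $U$ has skeleton $\pi$, and every $v\in U$ with $\pi\sqsubseteq v$ has skeleton $\pi$.*

**Proof:** The skips of $G_i(\pi)$ delete whole runs, matching the letters of $\pi$ greedily from the two ends. Hence they leave a nonempty remainder of $v$ exactly when there is a factorization

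$$\mathrm{sk}(v)=x\,\xi\,y,\qquad \xi\ne\epsilon,\quad a_1\cdots a_i\sqsubseteq x,\quad a_{i+1}\cdots a_r\sqsubseteq y.\tag{3}$$

When $x$ and $y$ are as short as possible, $\xi$ is the skeleton of the remainder. In that case $\xi$ does not begin with $a_i$ if $i>0$, and does not end with $a_{i+1}$ if $i<r$.

We show that the following invariant is maintained: adjacent letters of $\pi$ differ, and $\pi\sqsubseteq\mathrm{sk}(v)$ for some $v\in U$. In case (b) the inserted letter occurs in $\xi$ for some $v$, so the invariant is preserved. In case (c), take any $v$ with a nonempty remainder. Its word $\xi$ uses only neighbours of the gap. The restrictions on the ends of $\xi$ force both neighbours to exist, and force $\xi$ to begin with $a_{i+1}$ and end with $a_i$. Thus $a_{i+1}a_i\sqsubseteq\xi$, and the invariant is again preserved.

The invariant bounds $|\pi|$, so the procedure terminates. The first probe causes an insertion. At most $|\pi|$ probes cause insertions, and exactly $|\pi|+1$ increase $i$, where $\pi$ is the final word.

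When the procedure leaves gap $i$, condition (3) fails for every $v\in U$. Later insertions leave $a_1\cdots a_i$ unchanged, and replace $a_{i+1}\cdots a_r$ by a supersequence. So (3) fails for every gap of the final word $\pi$.

Now suppose that $v\in U$ and $\pi\sqsubseteq v$. Adjacent letters of $\pi$ differ, so $\pi\sqsubseteq\mathrm{sk}(v)$. If an embedding missed a position of $\mathrm{sk}(v)$, that position could serve as $\xi$ in (3). Hence $\mathrm{sk}(v)=\pi$. The invariant guarantees that at least one such $v$ exists. □

**Lemma 14** *Let $s$ be nonempty and begin with a letter other than $a$. For $e\ge1$, the number $\lambda(a^es)$ is strictly increasing in $e$.*

**Proof:** Prefixes of $a^e$ have density 1, and longer prefixes of $a^es$ have density less than 1. By lemma 6(ii),

$$\lambda(a^es)=\min_p\frac{e+|p|_a}{e+|p|},$$

where $p$ ranges over the nonempty prefixes of $s$. Since $|p|_a<|p|$, each of these finitely many fractions is strictly increasing in $e$. □

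Write $v[j]$ for the suffix of $v$ that begins with its $j$th run.

**Lemma 15** *Let $\pi=a_1\cdots a_r$ be returned by Skeleton, with $r\ge2$. Let $z=a_{r-1}^fa_r^g$ with $f,g\ge1$, and let $v\in U$. Then $z\in R_{\boldsymbol\theta}(v)$ if and only if*

$$\mathrm{sk}(v)=\pi,\qquad v[r-1]=z,\qquad \lambda(v[j])\ge\theta_j\quad(1\le j\le r-2).$$

**Proof:** By definition 5, every word of the same form as $z$ is an $a_{r-1}$-prime.

Suppose that the three conditions hold. The $j$th threshold cut leaves $v[j]$ unchanged, and the following skip turns it into $v[j+1]$. The final remainder is the prime $z$.

Conversely, suppose that $z\in R_{\boldsymbol\theta}(v)$. The final remainder is nonempty, so each skip deleted an occurrence of its letter. That remainder also contains $a_{r-1}a_r$. Therefore $\pi\sqsubseteq v$, and $\mathrm{sk}(v)=\pi$ by theorem 13. For the same reason, the word to which the $j$th skip is applied contains $a_j\cdots a_r$ as a subsequence, and so has at least $r-j+1$ runs.

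Suppose that $j$ is the first index with $\lambda(v[j])<\theta_j$. The $j$th threshold cut is then applied to $v[j]$, and deletes at least its first $a_j$-prime. This prime has density less than 1, so it extends beyond the initial run of $a_j$. What remains is a suffix of $v[j+1]$, which has at most $r-j$ runs. This is a contradiction.

All the inequalities therefore hold, and the final remainder is $v[r-1]$. This word is a single prime, so it equals $z$. □

**Theorem 16** Correctness of term extraction. *Skeleton followed by RunLengths returns a member $w$ of $U$, using at most $3|w|$ probes in total.*

**Proof:** If $r=1$, some member of $U$ is a power of $a_1$. By normality it is $a_1$, and three probes have been used.

Let $r\ge2$. By theorem 13 and lemma 15, the word $z$ in step 2 exists. We prove the following invariant. Just before index $j$ is treated, $\theta_1=\dots=\theta_j=0$ and

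$$\{v\in U: z\in R_{\boldsymbol\theta}(v)\}=\{v\in U:\mathrm{sk}(v)=\pi,\ v[j+1]=s\}\ne\emptyset.\tag{4}$$

For $j=r-2$ this is lemma 15.

Assume (4), and let $V$ be the set it describes. Each $v\in V$ has $v[j]=a_j^{e(v)}s$ for some $e(v)\ge1$. By lemmas 14 and 15, changing $\theta_j$ to $\lambda(a_j^es)$ changes the left side of (4) to

$$\{v\in V:e(v)\ge e\}.$$

Step 3(a) therefore stops at $e=\max_{v\in V}e(v)$, after $e$ probes. After step 3(b), the left side of (4) consists of exactly those $v\in V$ that attain this maximum. This is the invariant for $j-1$. At $j=0$, the invariant says that the returned word $w=s$ belongs to $U$.

Step 3 uses one probe for each letter in the first $r-2$ runs of $w$, and so at most $|w|-2$ probes. The total is at most $(2r+1)+1+(|w|-2)\le3|w|$. □

We can now prove the main result. Array accesses and arithmetic on $O(\log k)$-bit integers have unit cost.

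**Theorem 17** Identification and complexity. *The algorithm of figure 2 runs in time $O(nk^2)$ on $n\ge1$ positive examples of length $k$. Every $\mathcal I$ expression of length $k$ has a characteristic set of at most $4k$ traces for this algorithm. Such a set can be computed from the expression in polynomial time.*

**Proof:** By corollary 4, assume that the target $E$ is in normal form.

*Identification.* Consider step 2 of figure 2 on segment $j$, with all probes answered correctly. By theorem 16, each round moves one member of $U$ into $K$. The run ends with $K=W_j$, after at most $3\ell$ probes if the segment has length $\ell$.

For each of these probes, choose a witness in $\mathcal T(W_j)$, and complete it to a trace of $E$. Over all segments this gives at most $3k$ traces. If there are no probes, take any one trace. Let $t_0$ be one of the chosen traces. For each letter that is not fixed in $\mathcal T(E)$, add a trace in which its positions differ from its positions in $t_0$. The resulting set $C$ has at most $4k$ members.

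Let $C\subseteq S\subseteq\mathcal T(E)$. Step 1 finds the correct synchronization set and segments. As long as the algorithm has followed the run just described, $S'$ contains a witness for its next probe. Every word of greatest rank in $S'$ is then a witness, so the answer is correct by theorem 11. By induction the two runs coincide, and the algorithm returns $E$.

*Time.* Step 1 takes time $O(nk)$. There are at most $3k$ probes, each with $O(k)$ cuts.

For each suffix of each example segment, tabulate the length and density of its first $a$-prime, where $a$ is the first letter of that suffix. Do the same for each word added to $K$. By lemma 6(ii), this takes quadratic time per word, and $O(nk^2)$ in all.

With these tables, the cost of a cut and its score is proportional to one plus the number of letters deleted. This is clear for the cuts in a skip. Threshold cuts occur only in probes that have no right cuts, so they act on suffixes. A threshold cut $(a,\theta)$ deletes one prime at a time. If the current suffix begins with $a$, its first prime is in the table. Otherwise that prime is a single letter.

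Each skip shortens any nonempty word, and there is at most one threshold cut per skip. A word can be dropped once it is empty, since all its later scores are zero. The final inversion count takes linear time. So does the final prime factorization, using a stack and lemma 6(i). Thus the ranks of all the examples, the value on the best example, and $Q(K)$ take time $O(nk)$ per probe.

Figure 3 needs only the letter counts of $Q(t)-Q(K)$. Figure 4 needs only its members $a_{r-1}^fa_r^g$, which can be compared by bucket sorting the pairs $(f,g)$. These operations and the computation of a new threshold take time $O(k)$. The total time is $O(nk^2)$.

*Computing $C$.* Given $W_j$ and a probe with final letter $a$, build a trace from the outside inwards. For each left cut, write the prefixes deleted from the members at the left end of the unfilled part. For each right cut, write the deleted suffixes at its right end. In the middle, merge the $a$-prime factorizations of the final remainders in order of nondecreasing density.

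By lemma 9, each successive score of this trace is as large as possible. By lemma 7, its middle part has the same primes as a minimizer of $\mathrm{inv}_a$ in the shuffle of the final remainders. The two words differ only by exchanges of adjacent primes of equal density. By (2), the middle part is also a minimizer, so the trace is a witness.

These traces come with colourings. The remaining members of $C$ can therefore be obtained from $t_0$ by the moves in lemma 3(ii). □

### 3.3 Consistency of intermediate hypotheses

Before the sample contains a characteristic set, the hypothesis may fail to generate some of the examples. This cannot be avoided while keeping the other conclusions of theorem 17, unless P = NP. We use the known fact that deciding $t\in\mathcal T(W)$, given $t$ and $W$, is NP-complete [12, 19].

**Theorem 18** *Suppose that a polynomial-time learner for $\mathcal I$ always returns an expression that generates all its examples, and has characteristic sets computable from the target in polynomial time. Then P = NP.*

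**Proof:** On the sample $\mathcal T(E)$, the algorithm of figure 2 returns every normal form of $E$, by the proof of theorem 17. So the letters $\alpha_j$ and multisets $W_j$ of the normal form are unique. By corollary 4, equivalence of expressions is decidable in polynomial time.

Given $t$ and $W$, reject if their letter counts differ. Otherwise, compute a characteristic set $C$ for the shuffle of $W$, and run the supposed learner on $C\cup\{t\}$. This is a legal sample, since all its words are traces of one shuffle of single letters. If $t\in\mathcal T(W)$, the output has trace set $\mathcal T(W)$. If $t\notin\mathcal T(W)$, it does not, because it generates $t$. An equivalence test therefore decides membership. □

## 4 Interactive learning of $\mathcal I$

### 4.1 Counterexamples

In a *dialogue*, the learner receives one trace and then proposes $\mathcal I$ expressions until one is equivalent to the target. We consider two kinds.

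* In a *positive* dialogue, as in [16], the teacher answers a wrong hypothesis with a trace of the target that the hypothesis does not generate. If there is no such trace, the hypothesis cannot be refuted and the learner has failed.
* In a *two-sided* dialogue, the teacher may answer with any word on which the hypothesis and the target disagree. This is the equivalence query model of [1].

**Theorem 19** *Let $N\ge2$ and $k=3N$. In either kind of dialogue, a deterministic learner that identifies all expressions of length $k$ can be forced to use at least*

$$\binom{2N}{N}-1=\Omega\bigl(2^{2k/3}/\sqrt k\bigr)$$

*counterexamples. This holds for targets with no synchronization, terms of length at most two, and only one repeated letter.*

**Proof:** Use the letters $a_1,\dots,a_{2N},b$. For $X\subseteq\{1,\dots,2N\}$ with $|X|\le N$, let $L_X$ be the shuffle of the terms $a_ib$ for $i\in X$, the terms $a_i$ for $i\notin X$, and $N-|X|$ terms $b$.

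Consider a word with one copy of each $a_i$ and $N$ copies of $b$. It is in $L_X$ exactly when the letters $a_i$ with $i\in X$ can be matched to distinct later copies of $b$. Matching from right to left shows that this is equivalent to the following condition:

$$\text{every suffix has at least as many letters }b\text{ as letters }a_i\text{ with }i\in X.\tag{5}$$

Products below are taken in increasing order of index. By (5), every $L_X$ contains the *basic words*

$$a_1\cdots a_{2N}b^N,\qquad a_{2N}\cdots a_1b^N,\qquad \Bigl(\prod_{j\ne i}a_j\Bigr)b^{N-1}a_ib\quad(1\le i\le 2N).$$

Suppose that a hypothesis generates all the basic words. No letter is fixed in them, so the hypothesis has no synchronizing occurrences. The first two words show that no term contains two of the $a_i$, and that no term has a $b$ before an $a_i$. The remaining words show that the term containing $a_i$ has at most one $b$. Hence the hypothesis has trace set $L_Y$ for some $Y$ with $|Y|\le N$.

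For $Y\ne\emptyset$, put

$$t_Y=\Bigl(\prod_{i\notin Y}a_i\Bigr)\,b^{N-|Y|+1}\,\Bigl(\prod_{i\in Y}a_i\Bigr)\,b^{|Y|-1}.$$

By (5), $t_Y\in L_X$ if and only if $Y\not\subseteq X$. Also, $Y\subsetneq X$ implies $L_X\subsetneq L_Y$. The inclusion follows from (5), and it is strict because $t_X\in L_Y\setminus L_X$.

The teacher begins with a basic word. It keeps a family of *live* sets $X$, such that all its answers so far are legal for each live target $L_X$. A hypothesis that omits a basic word is answered with that word, and no set is removed. It remains to answer a hypothesis $L_Y$ while at least two sets are live.

In a positive dialogue, all $X$ with $|X|\le N$ are live initially. No live $X$ can strictly contain $Y$, since the learner would then have failed on $L_X$. In particular, $Y\ne\emptyset$. The teacher answers $t_Y$, and removes $Y$ if it is live. This answer is legal for every other live set.

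In a two-sided dialogue, all $X$ with $|X|=N$ are live initially. If $|Y|=N$, the teacher again answers $t_Y$ and removes only $Y$. If $|Y|<N$, it answers $ba_1\cdots a_{2N}b^{N-1}$. By (5), this word is in $L_Y$ and in no live target, so no set is removed.

In both cases at least $\binom{2N}{N}$ sets are live initially, and each counterexample removes at most one. □

Thus the $O(k^2)$ bound on counterexamples in [16] does not extend to repeated actions, for any choice of algorithm.

### 4.2 Membership queries

A *membership query* asks whether a given word is a trace of the target. Some initial example is needed, because finding a one-term target in $\{a,b\}^k$ by such queries alone can take $2^k-1$ of them. One example is enough, and it need not be well chosen.

**Theorem 20** *Given any one trace of an $\mathcal I$ expression $E$ of length $k$, a deterministic algorithm finds the normal form of $E$ with $O(k^5)$ membership queries, in time $O(k^6)$.*

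**Proof:** Query the $O(k^2)$ words obtained by moving one letter of the given trace. By lemma 3, a letter is fixed in $\mathcal T(E)$ exactly when none of the accepted words changes its positions. This gives the synchronization set and the segments of the normal form.

By theorem 16, it remains to evaluate at most $3k$ probes on the multisets $W_j$. While evaluating a probe, we keep known words $x,v,y$, together with an unknown multiset $W'$, such that

$$v\in\mathcal T(W')=\{v': xv'y\in\mathcal T(E)\}.\tag{6}$$

Initially $W'=W_j$, and $xvy$ is the given trace, with $v$ in segment $j$. By (6), a membership test for $\mathcal T(W')$ costs one query.

To perform a left cut $c=(B,\theta)$, first replace $v$ by Sort$(v,B)$. By lemma 7, we now have $P_B(v)=P_B(W')$. The score of a word is the sum of $\gamma_{B,\theta}$ over its primes of density less than $\theta$. Hence the score of $v$ equals the sum of the scores of the members of $W'$.

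Write $v=p\,c(v)$. By lemma 9, condition (6) is preserved when $x,v,W'$ are replaced by $xp,\ c(v),\ c(W')$. Right cuts are handled in the same way on reversed words.

After the last cut, sort $v$ with respect to the final letter $a$ of the probe. By lemma 7, $P_a(v)=P_a(W')$, which is the required value.

Each probe uses $O(k)$ calls of Sort, and each call makes $O(k^3)$ queries. The total is $O(k^5)$ queries, with $O(k)$ work for each. □

**Corollary 21** *Given a nondeterministic finite automaton whose language is the trace set of some $\mathcal I$ expression, that expression can be recovered, up to equivalence, in time polynomial in the size of the automaton. For a context-free grammar, the time is polynomial in the size of the grammar and the trace length. In particular, this applies to a shuffle of any number of words.*

**Proof:** In both cases, one word of the language can be found, and membership queries can be answered, within the stated time. For an automaton, the trace length is less than the number of states. Apply theorem 20. □

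## 5 Conclusion

Finite interleaving with synchronization can be identified in polynomial time even when actions are repeated without restriction. Linearly many suitable examples suffice, and so does one arbitrary example together with membership queries. Arbitrary counterexamples do not suffice. The algorithms avoid the NP-complete task of assigning the letters of a trace to terms. They use extremal traces, in which every possible assignment consumes the same parts of the terms.

Several questions remain. Ross shows that two well-chosen examples suffice when the actions are distinct [16, theorem 24]. We do not know whether a constant number suffices with repetitions, and we do not claim that $4k$ examples or $O(k^5)$ queries are optimal. It would also be interesting to treat repeated actions under arbitrary nesting of concatenation and interleaving.

The closest earlier results concern shuffle factorization. Berstel and Boasson [4] proved that a finite language is the shuffle of at most one normalized multiset of words, and that this multiset can be computed from the language. The uniqueness used in theorem 18 is therefore theirs in the case without synchronization. The language itself may have exponentially many words, whereas theorems 17 and 20 inspect polynomially many.

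Biegler, Daley and McQuillan [6] recover two words from a deterministic automaton for their shuffle, in time linear in the lengths of the words. Eremondi, Ibarra and McQuillan [8, proposition 7] extend this to nondeterministic automata in polynomial time. Corollary 21 removes the restriction to two words, at the cost of a higher polynomial, and theorem 20 removes the need for an automaton. Like those algorithms, ours does not verify that the given language is a shuffle. General automaton learning does not give these bounds, because the minimal deterministic automaton for a shuffle of two words can be exponentially large [5].

Interleaving has also been studied in schema inference, for restricted expressions in which each symbol is written at most once; see, for example, [15]. Shuffle ideals are the sets of all supersequences of given words. They have been studied in the PAC model [3] and with queries [14]. An ideal is a union over its generators, so the generators do not compete for the letters of a word as the terms of an interleaving do.

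Several ingredients of the proofs have earlier sources. Prime factorization by density and the exchange of adjacent blocks come from the scheduling work of Horn, Sidney and Monma [9, 13, 17]. Lemma 7 is a version of their argument in which the chains are hidden, and it parallels the classical relation between shuffles and Lyndon factorization (for background on both, see [10, 11]). Growing a word by subsequence tests, as in figure 3, is familiar from string reconstruction [18]. The adversary in theorem 19 follows the method of Angluin [1, 2].
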